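\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\title{Risk curves from one density bound: A short proof of the formulae
for $l_2$ and $l_1$ penalized interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression that fits noisy data exactly may still predict well, and whether
it does depends on the penalty that selects among the exact fits. Mitra made
this quantitative by computing high-dimensional risk curves for $l_2$ and
$l_1$ penalties in a misparametrized sparse linear model. His $l_1$ formulae
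came from the cavity method. The usual rigorous proofs use approximate message
passing or Gordon's min-max inequality. We give a short, elementary proof for
both penalties that uses neither, and no limit theorem for random matrices.
The cavity equations hold exactly in finite dimension if their Gaussian vector
is replaced by an explicit function of the error and the residual. A change of
variables shows that this vector has density at most $C\sqrt m$ times the
Gaussian density, where $m$ is the number of measurements. The risk curves then
follow from the law of large numbers and convexity. The same argument covers
positive regularization, interpolation and noiseless data.
\end{abstract}

\section{Introduction}

When parameters are added to a fitted model, its generalization error ($GE$)
can peak where the training error ($TE$) first vanishes and then fall
again~\cite{BHMM}. Mitra~\cite{Mitra} studied this in a model, Misparametrized
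Sparse Regression (MiSpaR), in which the numbers of measurements, generative
parameters and fitted parameters vary independently. His main result is a set
of exact asymptotic formulae: $TE$ and $GE$ for the $l_2$ penalty, and $GE$ for
the $l_1$ penalty, down to the interpolating limit. The $l_2$ formulae follow
from the Marchenko--Pastur law (see also~\cite{DW,HMRT}). The difficulty lies
in the $l_1$ formulae, for which~\cite{Mitra} sketches a cavity calculation.

Rigorous proofs of such formulae are known. Bayati and Montanari~\cite{BM}
used approximate message passing at positive regularization, and Li and
Wei~\cite{LW} extended that method to the $l_1$ interpolator. The noiseless
recovery threshold was found by convex geometry~\cite{DT,ALMT}. The shortest
general route we know is the convex Gaussian min-max
theorem~\cite{Stojnic,TAH,MM}. It starts from Gordon's
inequality~\cite{Gordon}, confines the problem to compact sets in order to
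exchange minimum and maximum, and finds the limit of an auxiliary optimization.
Since it compares optimal values, a further constrained comparison is needed to
locate the minimizer. Here we bound the law of the minimizer directly, and
these steps are not needed.

Several ingredients have precedents. Locating minimizers by a Kac--Rice upper
bound is the strategy of Maillard, Ben Arous and Biroli~\cite{MBB} and of
Asgari, Montanari and Saeed~\cite{AMS}, the work closest to ours in method.
They treat general smooth losses on the exponential scale, using random matrix
asymptotics and a variational problem over measures. For squared loss we can
instead compare the expected determinant, term by term, with the Jacobian of a
map that pushes points along a normal direction. This pairing is familiar from
Steiner's tube formula and Taylor's Gaussian kinematic formula~\cite{Taylor}.
The vector whose density we bound is a relative of the debiased
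Lasso~\cite{JM,BZ}, and its form is suggested by the stationarity condition of
Gordon's auxiliary problem. We are not aware of an earlier statement of the
bound. In other recent work, Panahi~\cite{Panahi} compares zeros of Gaussian
processes, and Kur and Pathak~\cite{KP} analyze the $l_1$ interpolator through
Gaussian polytopes when the overparametrization diverges.

\subsection{Summary of Results}
\begin{enumerate}
\item We prove the risk formulae of~\cite{Mitra} for both penalties, as limits
of expectations, at every noise level $\sigma\ge0$ and regularization
$\lambda\ge0$ (Theorem~\ref{thm}). The interpolating limit may be taken before,
after or together with the high-dimensional limit.
\item The probabilistic content is one finite-dimensional density bound
(Proposition~\ref{prop}), proved from scratch. Its constant does not depend on
the penalty, $\lambda$ or $\sigma$, which is why the nonsmooth, interpolating
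and noiseless cases need no separate theory. It does rely on the Gaussian
design and the squared loss.
\item We read off the features of the curves described in~\cite{Mitra}: the
peak, the loss of generalization at extreme overparametrization, the interval
of zero $l_1$ risk, and the exponents at its ends. We also correct the
evaluation of the right endpoint of that interval.
\end{enumerate}

\section{Model: Misparametrized Sparse Regression}

\subsection{Generative Model}
Fix $\alpha,\mu>0$, $\rho\in(0,1]$ and $\sigma\ge0$, and put
$\gamma=\mu\alpha$. There are $n$ generative parameters,
$m=\lfloor\alpha n\rfloor$ measurements and $p=\lfloor\gamma n\rfloor$ fitted
parameters. With all the random inputs independent,
\[
y_i=\sum_{j=1}^n x_{ij}\beta_j+\epsilon_i,\qquad
x_{ij}\sim N(0,1/n),\quad \epsilon_i\sim N(0,\sigma^2),\quad
\beta_j\sim(1-\rho)\delta_0+\rho N(0,1).
\]
For $j>n$ we draw $x_{ij}$ in the same way and set $\beta_j=0$.

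\subsection{Inference Model}
The fit uses $X=(x_{ij})_{i\le m,\,j\le p}$. Writing $|\cdot|$ for the
Euclidean norm,
\[
\hat\beta=\arg\min_b\ \tfrac12|y-Xb|^2+\lambda\sum_{j=1}^pV(b_j),\qquad
V(b)=\tfrac12b^2\ \ (l_2)\quad\text{or}\quad V(b)=|b|\ \ (l_1).
\]
Beyond textbook facts we quote only the following: almost surely the $l_1$
minimizer is unique for every $\lambda>0$, and it is piecewise linear in
$\lambda$ with finitely many pieces~\cite[Sections 2.2 and 3]{Tib}. So for both
penalties we may define $\hat\beta$ at $\lambda=0$ as its limit as
$\lambda\downarrow0$. With a fresh observation $(x^{new},y^{new})$, and
expectations over all the randomness,
\[
TE=\frac{\E|y-X\hat\beta|^2}{m(\sigma^2+\rho)},\qquad
GE=\frac{\E\bigl(y^{new}-\sum_{j\le p}x^{new}_j\hat\beta_j\bigr)^2}{\sigma^2+\rho}.
\]

\section{Risk Curves}

The underspecified case $\gamma\le1$ and the overspecified case $\gamma\ge1$
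are treated together by putting
\[
\sigma_e^2=\sigma^2+\rho(1-\gamma)_+,\qquad \rho_e=\rho/\max(1,\gamma).
\]
Let $\Theta\sim(1-\rho_e)\delta_0+\rho_eN(0,1)$ and $Z\sim N(0,1)$ be
independent. For $s\ge0$ and $\tau>0$ define
\[
\omega=\frac{Z-\tau\Theta}{1+\tau s}\ \ (l_2),\qquad
\omega=\operatorname{median}(Z-\tau,\,-\Theta/s,\,Z+\tau)\ \ (l_1),\qquad
\zeta=\frac{Z-\omega}{\tau}.
\]
Throughout, $0/0=0$ and $x/0=\pm\infty$ according to the sign of $x\ne0$. These
functions of $(\Theta,Z)$ solve the single-site equation
\begin{equation}\label{site}
\omega+\tau\zeta=Z,\qquad \zeta\in\partial V(\Theta+s\omega).
\end{equation}
With $\hat\rho=\E Z\omega$, the self-consistency equations for $(s,\tau)$ are
\begin{align}
\alpha&=\sigma_e^2/s^2+\gamma\,\E\omega^2,\label{E1}\\
\lambda&=\tau s\,(\alpha-\gamma\hat\rho).\label{E2}
\end{align}

\begin{theorem}\label{thm}
Use either penalty, with regularization $\lambda_n\ge0$, and let
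$\lambda_n\to\lambda<\infty$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\lambda>0$ or $\mu>1$, then \eqref{E1}--\eqref{E2} have a
solution with $s\ge0$, $\tau>0$, and for every such solution
\[
GE\to\frac{\alpha s^2}{\sigma^2+\rho},\qquad
TE\to(1-\mu\hat\rho)^2\frac{\alpha s^2}{\sigma^2+\rho}.
\]
\item[(b)] If $\lambda=0$ and $\mu<1$, then
\[
GE\to\frac{\sigma_e^2}{(1-\mu)(\sigma^2+\rho)},\qquad
TE\to\frac{(1-\mu)\sigma_e^2}{\sigma^2+\rho}.
\]
\end{enumerate}
\end{theorem}

In particular $s$ is unique. Since $\lambda_n$ may tend to zero arbitrarily
slowly, for $\mu\ne1$ the curves at $\lambda=0$ are also the limits of the
curves at $\lambda>0$. At $\mu=1$ the interpolator is $X^{-1}y$. Its $GE$ is
zero if $\sigma_e=0$, and is otherwise infinite because
$\E\|X^{-1}\|_F^2=\infty$.

Sections \ref{l2} and \ref{l1} put the equations in closed form and show that
they are solvable. The convergence is proved in Sections \ref{dens} and
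\ref{deriv}. We write $GE_1$, $GE_2$, $TE_2$ for the limits.

\subsection{$l_2$ Risk Curves: Formulae}\label{l2}

Put $w=1+\tau s$, $\ell=\lambda/\alpha$, $L=1+\mu+\ell$ and
$\mathcal A=\sqrt{L^2-4\mu}$. Then $\hat\rho=1/w$, and \eqref{E2} reads
$w+\mu/w=L$. In case (a) the root $w=(L+\mathcal A)/2$ exceeds both $1$ and
$\sqrt\mu$, and \eqref{E1} gives
\[
\alpha s^2=\frac{\sigma_e^2w^2+\gamma\rho_e(w-1)^2}{w^2-\mu}>0 .
\]
With $\tau=(w-1)/s$ this is a solution. Using $w-\mu/w=\mathcal A$ we obtain
the formulae of \cite[Section 3.1]{Mitra}:
\begin{align*}
(\sigma^2+\rho)\,GE_2&=\frac{\sigma_e^2}2\Bigl(1+\frac L{\mathcal A}\Bigr)
+\frac{\alpha\rho_e}2\Bigl(\mu-1+\mathcal A-\frac{\ell L}{\mathcal A}\Bigr),\\
(\sigma^2+\rho)\,TE_2&=\frac{\sigma_e^2}2\Bigl(1-\mu+\mathcal A-\frac{\ell L}{\mathcal A}\Bigr)
+\frac{\alpha\rho_e\ell^2}2\Bigl(\frac L{\mathcal A}-1\Bigr).
\end{align*}
For $\lambda=0$ and $\mu>1$ we have $w=\mu$, so $TE_2=0$ and
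$(\sigma^2+\rho)GE_2=\sigma_e^2\mu/(\mu-1)+\gamma\rho_e(1-1/\mu)$.

\subsection{$l_1$ Risk Curves: Formulae}

\subsubsection{Closed form and solvability}\label{l1}

Let $W=Z+\Theta/s$. Then $\tau\zeta$ is $W$ clipped to $[-\tau,\tau]$, so
Gaussian integration by parts gives
\[
\hat\rho=\PP(|W|>\tau),\qquad
\E\omega^2=1+\E\min(W^2,\tau^2)-2\,\PP(|W|\le\tau).
\]
Given whether $\Theta$ vanishes, $W$ is centered normal. With
$a=\tau s/\sqrt{1+s^2}$ we therefore get
\begin{gather*}
\hat\rho=(1-\rho_e)\erfc(\tau/\sqrt2)+\rho_e\erfc(a/\sqrt2),\qquad
\E\omega^2=(1-\rho_e)A+\rho_eB,\\
A=(1+\tau^2)\erfc(\tau/\sqrt2)-\sqrt{2/\pi}\,\tau e^{-\tau^2/2},\\
B=1+\tau^2-\frac{\tau^2}{a^2}\Bigl\{\sqrt{2/\pi}\,ae^{-a^2/2}
+(a^2-1)\erf(a/\sqrt2)\Bigr\}-2\erf(a/\sqrt2).
\end{gather*}
Here $A=\E(|Z|-\tau)_+^2$, and $B\le1+\tau^2$ with equality at $s=0$. Thus
\eqref{E1}--\eqref{E2} are Eqs.~4--8 of~\cite{Mitra} with $\sigma_\xi=s$, and
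at $s=0$ they are Eqs.~17--18 there.

For solvability we use the intermediate value theorem, much as in~\cite{BM};
see~\cite{BK} for a general theory. Let $Q(s,\tau)$ be the right side of
\eqref{E1}. If $s>0$ and \eqref{E2} holds, then
$\E\omega^2=\hat\rho-\tau\E\zeta\omega$ gives
\begin{equation}\label{Q}
Q-\alpha=\frac{\sigma_e^2}{s^2}-\frac{\lambda}{\tau s}-\gamma\tau\,\E\zeta\omega,
\qquad \zeta\omega=(|W|-\tau)_+-\frac{\zeta\Theta}s .
\end{equation}
Also, directly from the definition of $\omega$,
\begin{equation}\label{low}
|\omega|\ge\min(|\Theta|/s,\ \tau-|Z|).
\end{equation}
For $s>0$ the function $\lambda/(\tau s)+\gamma\hat\rho$ decreases strictly in
$\tau$, from a limit above $\alpha$ (in case (a)) to $0$. It is nonincreasing
in $s$. So \eqref{E2} defines a continuous nonincreasing function $\tau(s)>0$.

As $s\to\infty$ along this curve, $\E\zeta\omega$ has a positive limit, and
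\eqref{Q} shows that eventually $Q<\alpha$. Indeed, if $\lambda>0$ the second
term outweighs the first. If $\lambda=0$ the third does, because
$\hat\rho=1/\mu<1$ keeps $\tau$ away from $0$. Hence there is a solution with
$s>0$ unless $Q<\alpha$ on the whole curve. In that case let $s\downarrow0$.
We find $\sigma_e=0$, then $\tau(0+)<\infty$ by \eqref{low}, then $\lambda=0$
by \eqref{E2}, and finally $Q(0,\tau(0+))\le\alpha$. Since
$Q(0,\tau)\to\infty$ as $\tau\to\infty$, some $(0,\tau)$ is a solution.

\medskip
The next two subsections draw consequences of Theorem~\ref{thm} for
$\lambda=0$, $\mu>1$. They are not used in its proof. Note that
$\hat\rho=1/\mu$ whenever $s>0$.

\subsubsection{Interpolating limit: the peak and the tail}

\noindent\textbf{Case 1: $\mu\downarrow1$, with $\sigma_e>0$ at $\mu=1$.}
By \eqref{E1}, $s$ is bounded below, so $\hat\rho\to1$ forces $\tau\to0$. By
\eqref{Q}, $\sigma_e^2/s^2=\gamma\tau\E\zeta\omega$, so $s\to\infty$. Then
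$\E\zeta\omega\to\sqrt{2/\pi}$ and $1-1/\mu\sim\sqrt{2/\pi}\,\tau$. Hence
$(\sigma^2+\rho)GE_1\sim\sigma_e^2/(\mu-1)$, the same peak as for $l_2$.

\smallskip\noindent\textbf{Case 2: $\mu\to\infty$.}
For $\gamma\ge1$, \eqref{E1} reads
\begin{equation}\label{over}
\alpha=\sigma^2/s^2+(\gamma-\rho)A+\rho B,
\end{equation}
which excludes $s=0$ when $\mu$ is large. Since $\PP(|Z|>\tau)\le1/\mu$, we
have $\tau\to\infty$ and $\mu A\le A/\PP(|Z|>\tau)\to0$. As $B\le\alpha/\rho$,
\eqref{low} keeps $s$ away from $0$. Then $|\omega+\Theta/s|=(|W|-\tau)_+$
gives $B-s^{-2}\to0$, and \eqref{over} yields $GE_1\to1$.

\smallskip\noindent\textbf{Case 3: $\mu\to\infty$ and
$(\rho/\alpha)\log\mu\to0$, with $\sigma>0$, $\gamma\ge1$.}
Again $\mu A\to0$. From $\alpha=\gamma\hat\rho\le\rho+\gamma e^{-\tau^2/2}$ we
get $\tau^2=O(\log\mu)$, so $\rho B/\alpha\to0$. By \eqref{over},
$GE_1\sim\sigma^2/(\sigma^2+\rho)$, whereas $GE_2\to1$.

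\subsubsection{Interpolating limit: $\sigma=0$}

We have $GE_1=0$ exactly when there is a solution with $s=0$. By \eqref{over}
this means $1/\alpha\le\mu\le\mu_c$, where, with $\bar\rho=\rho/\alpha$,
\[
\mu_c=\bar\rho+\max_{\tau\ge0}\frac{1-\bar\rho(1+\tau^2)}{A(\tau)} .
\]
For $\bar\rho<1$, differentiation gives the parametric form
\[
\bar\rho=1-\sqrt{\pi/2}\,\tau e^{\tau^2/2}\erfc(\tau/\sqrt2),\qquad
\mu_c=\bar\rho+\sqrt{\pi/2}\,\tau e^{\tau^2/2}.
\]
As $\bar\rho\to0$ we have $1/\bar\rho-\tau^2\to3$, so
$\mu_c\sim e^{-3/2}\sqrt{\pi/(2\bar\rho)}\,e^{1/(2\bar\rho)}$.\footnote{This is
the $\mu_c$ defined by Eq.~19 of~\cite{Mitra}. The second parametric equation
printed there does not agree with that definition, and Eq.~20 there lacks the
factor $e^{-3/2}$. For $\rho=0.2$, $\alpha=0.8$ the value is
$\mu_c\approx4.7$ rather than $18.7$.}

Let $\rho<1$, and let $F_1(\tau)$, $F_2(\tau)$ be the values of $\hat\rho$,
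$\E\omega^2$ at $s=0$. The closed forms give $F_1'<0$, $F_2''>0$ and
$F_1-F_2=-\tau F_2'/2$. They extend smoothly across $s=0$, where
$\partial_sB=-\frac23\sqrt{2/\pi}\,\tau(3+\tau^2)$. Put
$\alpha_c(\rho_e)=\min F_2$. The interval above is nonempty exactly when
$\alpha\ge\alpha_c(\rho)$, which we now assume.

Near either endpoint, solve $\gamma\hat\rho=\alpha$ for $\tau$ as a smooth
function of $(s,\gamma)$, and put $R(s,\gamma)=\alpha-\gamma\E\omega^2$. It
remains to solve $\sigma_e^2=s^2R$, and by Theorem~\ref{thm} any solution will
do. Now $R(0,\gamma)=-\gamma\tau F_2'/2$ is positive if
$\alpha>\gamma\alpha_c(\rho_e)$. If $\alpha=\gamma\alpha_c(\rho_e)$, then
$F_2'=0$, so $R=0$ and $\partial_sR>0$ at $s=0$. The implicit function theorem
gives the following.

\smallskip\noindent\textbf{Case 1: $\mu\uparrow1/\alpha$, with $\alpha<1$.}
Here $\rho(1-\gamma)\sim s^2R(s,1)$. So $GE_1$ vanishes linearly in
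$1/\alpha-\mu$ if $\alpha>\alpha_c(\rho)$, and with exponent $2/3$ if
$\alpha=\alpha_c(\rho)$.

\smallskip\noindent\textbf{Case 2: $\mu\downarrow\mu_c$.}
Here $R=0$, and $\partial_\gamma R=-A<0$ at the endpoint. So $s$ grows linearly
and $GE_1$ quadratically in $\mu-\mu_c$.

\subsection{Density Bound: Derivation}\label{dens}

We treat the noise and the omitted columns as one extra column whose fitted
coefficient is held at zero. Put
\[
\beta_0=\Bigl(n\sigma^2+\sum_{p<j\le n}\beta_j^2\Bigr)^{1/2},\qquad
\beta=(\beta_0,\dots,\beta_p),\qquad \hat\beta_0=0 .
\]
Then $\sqrt n\,y=G\beta$, where $G=[G_0,\sqrt nX]$ is a standard Gaussian
$m\times(p+1)$ matrix independent of $\beta$. Define the error
$u=\hat\beta-\beta$ and the residual $r=-Gu$. For $\lambda>0$ the optimality
condition is
\begin{equation}\label{kkt}
(G^\top r)_j\in n\lambda\,\partial V(\hat\beta_j),\qquad 1\le j\le p .
\end{equation}
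If $r=0$, this forces $\hat\beta=0$ and $G\beta=0$. So for $\beta\ne0$ both $r$
and $u$ are almost surely nonzero.

\begin{proposition}\label{prop}
Fix $\beta\neq0$, $\lambda>0$ and $m\ge2$. For either penalty, the vector
\[
z=\frac{G^\top r}{|r|}+\sqrt m\,\frac u{|u|}
\]
has density at most $C\sqrt m\,\varphi$, where $\varphi$ is the standard
Gaussian density on $\R^{p+1}$ and $C$ is an absolute constant.
\end{proposition}

One algebraic identity will be used twice. Fix a vector $z$ in an inner product
space. Given a vector $\omega$ and scalars $s,\kappa$, put
\begin{equation}\label{triple}
u=s\omega,\qquad \zeta=\kappa(z-\omega),\qquad c=\ip{\omega-z}{u},
\end{equation}
and do the same for a second triple $\omega^*,s^*,\kappa^*$. Then
$\ip\zeta{u-u^*}=-\kappa(c-c^*)-\kappa s^*\ip{\omega^*-\omega}{\omega^*}$.
Adding the same equation with the triples exchanged gives
\begin{multline}\label{id}
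\ip{\zeta-\zeta^*}{u-u^*}+(\kappa-\kappa^*)(c-c^*)
+\tfrac12(\kappa s^*+\kappa^*s)\|\omega-\omega^*\|^2\\
=\tfrac12(\kappa s^*-\kappa^*s)\bigl(\|\omega\|^2-\|\omega^*\|^2\bigr).
\end{multline}

\begin{proof}[Proof of Proposition~\ref{prop}]
It suffices to show $\E\psi(z)\le C\sqrt m\int\psi\varphi$ for continuous
$\psi\ge0$. We do so for $V(b)=|b|^q/q$ with $1<q\le2$. The $l_1$ case follows
by Fatou's lemma: as $q\downarrow1$ the convex objectives converge locally
uniformly, so their minimizers converge to the unique $l_1$ minimizer, and $z$
converges with them. For $q>1$, \eqref{kkt} says $u=U(G^\top r)$, where
\[
U(x)_0=-\beta_0,\qquad
U(x)_j=\operatorname{sign}(x_j)\,|x_j/(n\lambda)|^{1/(q-1)}-\beta_j\quad(j\ge1).
\]
This map is $C^1$, and its Jacobian is symmetric and positive semidefinite.

\smallskip\noindent\textbf{Step 1: $z$ is an injective function of
$G^\top r/|r|$.}
The function $t\mapsto t+x\cdot U(tx)$ has derivative at least $1$. So it has a
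positive root exactly when $x$ lies in the half-space
$\Omega=\{x:x\cdot\beta>0\}$, and this root $t(x)$ is unique and $C^1$. On
$\Omega$ define
\[
u(x)=U(tx),\qquad \nu=\frac{u(x)}{|u(x)|},\qquad
h=-x\cdot\nu=\frac t{|u(x)|}>0,\qquad T(x)=x+\sqrt m\,\nu .
\]
The point $x_0=G^\top r/|r|$ satisfies $x_0\cdot u=-|r|$. Hence
$x_0\in\Omega$, $t(x_0)=|r|$, $u(x_0)=u$ and $T(x_0)=z$.

Suppose $T(x)=T(x^*)$. Apply \eqref{id} at this common value, with
$\omega=\sqrt m\,\nu$, $s=|u(x)|/\sqrt m$ and $\kappa=t$, so that $\zeta=tx$
and $c=t$, and likewise for $x^*$. The right side is zero. Since $U$ is
monotone, all three terms on the left are nonnegative. Thus $\omega=\omega^*$
and $x=x^*$, so $T$ is injective.

Let $H=DU(tx)$ and $P=I-\nu\nu^\top$. Differentiating $u(x)=U(tx)$ and
$t+x\cdot u(x)=0$ gives
\[
Du=t\Bigl(H-\frac{Hxx^\top H}{1+x^\top Hx}\Bigr)-\frac{Hx\,u(x)^\top}{1+x^\top Hx}.
\]
The bracket is positive semidefinite by Cauchy--Schwarz, and $u(x)^\top P=0$.
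Since $D\nu=P\,Du/|u(x)|$, the matrix $K=P\,D\nu\,P$ is symmetric and positive
semidefinite. Since $D\nu=P\,D\nu$, we also have
$\det DT=\det(I+\sqrt m\,K)$.

\smallskip\noindent\textbf{Step 2: integrate over the direction of the
residual.}
Let $N=m-1$. For a unit vector $v\in\R^m$ put $x=G^\top v$ and
$\Gamma=(I-vv^\top)G$. When $x\in\Omega$, evaluate $\nu,h,K$ at $x$ and set
\[
Y(v)=\Gamma\nu=G\nu+hv,\qquad
J(v)=\det\bigl((hI+\Gamma K\Gamma^\top)|_{v^\perp}\bigr)>0 .
\]
At $v_0=r/|r|$ we have $Y=0$, and so $\Gamma=\Gamma P$. Because
$Y(v)\perp v$, the derivative of $Y$ at $v_0$ maps $v_0^\perp$ to itself. It
equals $hI+\Gamma\,D\nu\,\Gamma^\top=hI+\Gamma K\Gamma^\top$. Therefore the
part of $\{|Y|<\varepsilon\}$ near $v_0$ has area asymptotic to
$b_\varepsilon/J(v_0)$, where $b_\varepsilon$ is the volume of an
$\varepsilon$-ball in $\R^N$. It follows that
\[
\psi(z)\le\liminf_{\varepsilon\to0}\frac1{b_\varepsilon}
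\int_{S^N}\mathbf 1\{x\in\Omega,\ |Y|<\varepsilon\}\,\psi(T(x))\,J\,dv .
\]
For fixed $v$, the vector $x$ is standard Gaussian, and $\Gamma$, as a map into
$v^\perp$, is an independent standard Gaussian matrix with $N$ rows. Given $x$,
the vector $Y=\Gamma\nu$ is standard Gaussian in $v^\perp$ and independent of
$\Gamma P$, hence of $J$. Its density is at most $(2\pi)^{-N/2}$. By Fatou and
Fubini,
\begin{equation}\label{KR}
\E\psi(z)\le\frac{|S^N|}{(2\pi)^{N/2}}
\int_\Omega\psi(T(x))\,\E[J\mid x]\,\varphi(x)\,dx .
\end{equation}

\smallskip\noindent\textbf{Step 3: compare the two determinants.}
Let $S_k\ge0$ be the $k$th elementary symmetric function of the eigenvalues of
$K$. A standard Gaussian $k\times k$ matrix has mean squared determinant $k!$.
By Cauchy--Binet in an eigenbasis of $K$, each principal $k\times k$ minor of
$\Gamma K\Gamma^\top$ thus has mean $k!\,S_k$. Using
$(\sqrt m\,h)^i/i!\le e^{\sqrt m\,h}$,
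\[
\E[J\mid x]=N!\sum_{k=0}^N\frac{h^{N-k}}{(N-k)!}\,S_k
\le\frac{N!\,e^{\sqrt m\,h}}{m^{N/2}}\sum_{k\ge0}m^{k/2}S_k
=\frac{N!\,e^{\sqrt m\,h}}{m^{N/2}}\det DT .
\]
Also $|T(x)|^2=|x|^2-2\sqrt m\,h+m$, so
$e^{\sqrt m\,h}\varphi(x)=e^{m/2}\varphi(T(x))$. Insert both facts in
\eqref{KR} and change variables by the injective map $T$:
\[
\E\psi(z)\le\frac{|S^N|\,N!\,e^{m/2}}{(2\pi m)^{N/2}}\int\psi\varphi .
\]
By Stirling's formula the prefactor is asymptotic to $2\sqrt{\pi m}$.
\end{proof}

\subsection{$l_2$ and $l_1$ Risk Curves: Derivation}\label{deriv}

We now prove the limits in Theorem~\ref{thm}. On $\R^{p+1}$ use the inner
product $\ip x{x'}=x\cdot x'/n$, with norm $\|\cdot\|$. Let $\|\cdot\|_+$ be
the same norm with coordinate $0$ omitted. From here on, unstarred letters
refer to the actual estimator. With $s=|u|/\sqrt m$ and $c=|r|/n$,
\begin{equation}\label{risk}
(\sigma^2+\rho)\,GE=\frac mn\,\E s^2,\qquad
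(\sigma^2+\rho)\,TE=\frac nm\,\E c^2 .
\end{equation}
Call an event \emph{negligible} if its probability is exponentially small in
$n$. A random variable is $o(1)$ if, for each fixed $\varepsilon>0$, its
modulus exceeds $\varepsilon$ only on a negligible event. Bounds $O(\cdot)$
likewise hold outside a negligible event. We ignore the negligible event
$\beta=0$.

\smallskip\noindent\textbf{Step 1: it suffices to find $s$ and $c$ up to
$o(1)$, with $\lambda_n>0$.}
Comparing $\hat\beta$ with $0$ gives $|r|^2\le n|y|^2$ and
$\lambda_n\sum V(\hat\beta_j)\le|y|^2/2$, which bounds $\hat\beta$ when
$\lambda>0$. If $\lambda=0$, compare instead with the least squares solution
$X^+y$. Its penalty is at least that of $\hat\beta$, so
$|\hat\beta|\le\sqrt p\,\|X^+\|_F|y|$ for every $\lambda_n\ge0$. Here
$\mu\ne1$, and $\|X^+\|_F^2$, the trace of an inverse Wishart matrix, is a sum
of $\min(m,p)$ variables each distributed as $n/\chi^2_{|p-m|+1}$. In all cases
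$\E s^4$ and $\E c^4$ are polynomially bounded for large $n$. By
Cauchy--Schwarz, negligible events do not affect the limits of \eqref{risk}. By
dominated convergence at fixed $n$, we may also replace any $\lambda_n=0$ by a
value in $(0,1/n)$ that changes $GE$ and $TE$ by at most $1/n$.

\smallskip\noindent\textbf{Step 2: the cavity equations at finite $n$.}
Take $z$ from Proposition~\ref{prop}, and set $\omega=u/s$,
$\kappa=c/\lambda_n$ and $\zeta=G^\top r/(n\lambda_n)$. Then \eqref{triple}
holds, and
\[
\|\omega\|^2=m/n,\qquad c=\lambda_n\kappa,\qquad
\zeta_j\in\partial V(\beta_j+s\omega_j)\quad(j\ge1).
\]
These are exact versions of \eqref{site}--\eqref{E2}, with $\tau=1/\kappa$.
Since $|\zeta_j|\le1+|\hat\beta_j|$ for $j\ge1$, we have
$\|\zeta\|_+=O(1+s)$.

For any fixed measurable $F$ of at most quadratic growth,
\begin{equation}\label{lln}
\frac1n\sum_{j=1}^pF(\beta_j,z_j)=\gamma\,\E F(\Theta,Z)+o(1),\qquad
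\frac{z_0^2}n=o(1),\qquad \frac{\beta_0^2}n=\sigma_e^2+o(1).
\end{equation}
Indeed, if $z$ were standard Gaussian and independent of $\beta$, this would be
the Chernoff bound for independent subexponential variables.
Proposition~\ref{prop} multiplies the exceptional probabilities by at most
$C\sqrt m$.

\smallskip\noindent\textbf{Step 3: part (a).}
First, $\kappa=O(1+s)$. If $\lambda>0$, this follows from
$\lambda_n\kappa=\ip{\omega-z}u=O(s)$. If $\mu>1$, it follows from
$\|\zeta\|_+=\kappa\|z-\omega\|_+\ge\kappa(\sqrt\gamma-\sqrt\alpha-o(1))$.

Let $(s^*,\tau^*)$ solve \eqref{E1}--\eqref{E2}, and put $\kappa^*=1/\tau^*$.
For $j\ge1$, let $\omega_j^*$ be the single-site function $\omega$ with these
parameters, evaluated at $(\Theta,Z)=(\beta_j,z_j)$. Put
$\omega_0^*=-\beta_0/s^*$; if $s^*=0$, then $\sigma_e=0$, so $\beta_0=0$ and
$\omega_0^*=0$. Define $u^*,\zeta^*,c^*$ by \eqref{triple}. Then $u_0^*=u_0$,
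and $\zeta_j^*\in\partial V(\beta_j+u_j^*)$ for $j\ge1$. By convexity,
\[
M:=\ip{\zeta-\zeta^*}{u-u^*}\ge0 .
\]
By \eqref{lln}, equations \eqref{E1} and \eqref{E2} give
$\|\omega^*\|^2=\alpha+o(1)$ and $c^*=\lambda_n\kappa^*+o(1)$. So \eqref{id}
yields
\begin{equation}\label{key}
M+\lambda_n(\kappa-\kappa^*)^2+\tfrac12\kappa^*s\,\|\omega-\omega^*\|^2
\le o(1)\,(1+s).
\end{equation}
We claim that $s=s^*+o(1)$.

For $l_2$, $M=\|u-u^*\|^2\ge(s\|\omega\|-s^*\|\omega^*\|)^2$, and the claim
follows from \eqref{key}.

For $l_1$, $M\ge\frac1n\sum_{j\ge1}(|\hat\beta_j|-\zeta_j^*\hat\beta_j)$, and
each summand is $2$-Lipschitz in $\hat\beta_j$. The third term of \eqref{key}
gives $\|u-s\omega^*\|=o(1)(1+s)$. Hence
\[
\Phi(s)\le o(1)(1+s),\qquad\text{where}\quad
\Phi(t)=\frac1n\sum_{j=1}^p
\bigl(|\beta_j+t\omega_j^*|-\zeta_j^*(\beta_j+t\omega_j^*)\bigr).
\]
The function $\Phi$ is convex, has nonnegative summands, and vanishes at $s^*$.
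At each fixed $t\ne s^*$ its limit under \eqref{lln} is positive. To see this,
note that the event
\[
\Theta+t(Z-\tau^*)<0<\Theta+s^*(Z-\tau^*)
\]
has positive probability. On it $\zeta^*=1$ and $\omega^*=Z-\tau^*$, so the
summand is positive. Take $t=s^*\pm\varepsilon$ and use convexity. For some
$\delta>0$, outside a negligible event, $\Phi(t)\ge\delta|t-s^*|$ for all $t$
with $|t-s^*|\ge\varepsilon$. This proves the claim.

Now \eqref{key} gives $\lambda_n(\kappa-\kappa^*)^2=o(1)$, so
\[
c=\lambda_n\kappa=\lambda/\tau^*+o(1)=\alpha s^*(1-\mu\hat\rho)+o(1).
\]
Part (a) follows from \eqref{risk}.

\smallskip\noindent\textbf{Step 4: part (b).}
Here $\gamma<\alpha$ and
$\lambda_n\kappa=s\ip{\omega-z}\omega\ge s(\alpha-\sqrt{\alpha\gamma}-o(1))$,
so $s/\kappa=o(1)$. Therefore
$\|u-sz\|_+=(s/\kappa)\|\zeta\|_+=o(1)(1+s)$. Computing $\|u\|^2$ and $\ip zu$
from \eqref{lln} gives
\[
\alpha s^2=\sigma_e^2+\gamma s^2+o(1)(1+s^2),\qquad
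c=(\alpha-\gamma)s+o(1)(1+s).
\]
Thus $\alpha s^2=\sigma_e^2/(1-\mu)+o(1)$ and
$c^2/\alpha=(1-\mu)\sigma_e^2+o(1)$. With \eqref{risk}, this completes the
proof of Theorem~\ref{thm}.\qed

\end{document}
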